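# A Short Proof of the Facet Theorem for *st*-Jump Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a complete graph with one pair of terminals $\{s,t\}$, we consider the polytope of the edge sets containing two node-disjoint $st$-paths of at most three hops. Diarrassouba, Kutucu and Mahjoub introduced the $st$-jump inequalities for this polytope and, in a 2013 report, stated three sufficient conditions for them to define facets. We show that lowering certain coefficients by one always yields a facet. The proof uses one exchange argument and makes no distinction on the sizes of the sets of the underlying partition. It follows that an $st$-jump inequality defines a facet exactly when there is no coefficient to lower. This proves the theorem of the report in every instance where it is true, and shows that two of its three conditions need an additional restriction.

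*Keywords:* Survivable network, node-disjoint paths, hop constraint, jump inequality, facet

## 1. Introduction

Given a weighted graph $G=(N,E)$, a set $D$ of pairs of nodes and an integer $L$, the two node-disjoint hop-constrained survivable network design problem (TNHNDP) asks for a cheapest edge set in which each pair of $D$ is joined by two internally node-disjoint paths with at most $L$ edges. Throughout this paper, $G$ is complete and simple, $|N|\ge5$, $L=3$ and $D=\{\{s,t\}\}$.

An $st$-path with at most three edges is a *3-$st$-path*, and we identify it with its edge set. A *solution* is an edge set containing two distinct 3-$st$-paths with no common inner node. Two such paths have no common edge either. The convex hull of the incidence vectors of the solutions is denoted by $P(G,3)$. It is full dimensional, because $E$ and all the sets $E\setminus\{e\}$ are solutions. For $b\in\mathbb R^E$ and $F\subseteq E$, we write $b(F)=\sum_{e\in F}b(e)$. The set of edges between two disjoint node sets $X$ and $Y$ is written $[X,Y]$.

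Let $(V_0,\dots,V_4)$ be a partition of $N$ with $s\in V_0$ and $t\in V_4$, and choose $u_i\in V_i$ for $i=1,2,3$. The *$st$-jump inequality* of Diarrassouba, Kutucu and Mahjoub [1] is

$$
\begin{aligned}
&\sum_{i=0}^{2}x([V_i,V_{i+2}])+2\sum_{j\ge i+3}x([V_i,V_j])\\
&\qquad+\sum_{i=0}^{1}x([V_i,V_{i+1}\setminus\{u_{i+1}\}])+\sum_{i=2}^{3}x([V_i\setminus\{u_i\},V_{i+1}])\ \ge\ 3.
\end{aligned}\tag{1.1}
$$

The principal facet result of [1], Theorem 16, states that (1.1) defines a facet of $P(G,3)$, different from those given by the trivial inequalities $0\le x(e)\le1$, under each of the following conditions:

- (C1) $|V_1|=|V_3|=1$;
- (C2) $|V_1|=|V_2|=|V_4|=1$;
- (C3) $|V_0|=|V_2|=|V_3|=1$.

This statement cannot be proved as printed. It fails under (C2) when $|V_0|,|V_3|\ge2$, and under (C3) when $|V_1|,|V_4|\ge2$. We prove it in all other instances, and we prove that (1.1) defines a facet for no further partition. We also show that a slight strengthening of (1.1) defines a facet for every partition. As in the proof given in [1], there is a single demand. Remark 6 shows that this assumption cannot be dropped.

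Jump inequalities go back to Dahl [4], and to Dahl and Gouveia [5], who studied a single hop-constrained path. For edge-disjoint paths, Huygens et al. [6] describe the polytope for two paths and $L=2,3$, and Bendali et al. [7] treat $k$ paths and $L=3$. The node-disjoint problem is studied in [1], in its journal version [2] and, for $k$ paths, in [3]. Our theorem numbers and comparisons refer to [1]. We have not been able to compare with the full texts of [2, 3], and we claim no priority for the correction of (C2) and (C3).

In [1], the validity of (1.1) is obtained by combining seven cut and path-cut inequalities with nonnegativity constraints and rounding. The facet proof lists eleven solutions for (C1) and six for (C2), and then uses further solutions in each case for the coefficients 2 and 0. Here both statements come from computing the weights of single paths. Three paths have weight 1, any two of them meet, and all other paths have weight at least 2.

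Like [1], we use the standard method of determining the equations satisfied by a face. The idea of exchanging the edge $st$ for other edges is also taken from [1]. We apply it to whole paths, so that one rule replaces the lists of solutions. No result of the cited papers is used in the proofs.

Section 2 introduces the strengthened inequality and proves its validity. Section 3 contains the facet results, and Section 4 concludes.

## 2. Valid Inequalities

Write (1.1) as $a^Tx\ge3$. Let $U=\{u_1,u_2,u_3\}$ and $W_i=V_i\setminus(U\cup\{s,t\})$ for $i=0,\dots,4$. Let $B$ be the set of edges joining $W_1$ or $W_3$ to a different set $W_j$. Every edge of $B$ has a positive coefficient in (1.1). Hence the weights

$$
c(e)=\begin{cases}a(e)-1&\text{if }e\in B,\\ a(e)&\text{otherwise}\end{cases}
$$

are nonnegative. The *reduced $st$-jump inequality* is

$$
c^Tx=a^Tx-x(B)\ \ge\ 3.\tag{2.2}
$$

It is unchanged by the symmetry that exchanges $s$ with $t$, $V_i$ with $V_{4-i}$, and $u_1$ with $u_3$.

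A path $(s,v,w,t)$ is *forward* if $v\in V_i$ and $w\in V_j$ with $i<j$. The forward paths with both inner nodes in $U$ are

$$
P_1=(s,u_2,u_3,t),\qquad P_2=(s,u_1,u_3,t),\qquad P_3=(s,u_1,u_2,t).
$$

Note that $P_k$ avoids $u_k$.

**Lemma 1.** *With respect to $c$, the paths $P_1,P_2,P_3$ have weight 1, every other forward path has weight 2, and every remaining 3-$st$-path has weight at least 2.*

**Proof.** The edge $st$ has weight 2. For any other 3-$st$-path, let $v\in V_i$ and $w\in V_j$ be its first and last inner nodes, possibly equal.

Suppose that $i\ge j$. If $i\ge3$, then $c(sv)=2$. If $j\le1$, then $c(wt)=2$. Otherwise $i=j=2$ and $c(sv)=c(wt)=1$. So the weight is at least 2.

Suppose that $i<j$. Put $\varepsilon(z)=0$ if $z\in U$, and $\varepsilon(z)=1$ otherwise. Reading the coefficients from (1.1) gives the following table.

| $(i,j)$ | $a(sv)+a(vw)+a(wt)$ | $vw\in B$ |
|---|---|---|
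| $(0,2),(0,4),(2,4)$ | $2$ | never |
| $(0,1),(0,3)$ | $2+\varepsilon(w)$ | iff $\varepsilon(w)=1$ |
| $(1,4),(3,4)$ | $2+\varepsilon(v)$ | iff $\varepsilon(v)=1$ |
| $(1,2),(1,3),(2,3)$ | $1+\varepsilon(v)+\varepsilon(w)$ | iff $\varepsilon(v)=\varepsilon(w)=1$ |

The sum is 1 if $v,w\in U$, it is 3 if $vw\in B$, and it is 2 otherwise. As $sv,wt\notin B$, passing from $a$ to $c$ turns the value 3 into 2 and changes nothing else. ■

**Theorem 2.** *Inequalities (2.2) and (1.1) are valid for $P(G,3)$.*

**Proof.** Any two of $P_1,P_2,P_3$ share an inner node. By Lemma 1, the two paths of a solution thus have total weight at least $1+2$. Since $a\ge c\ge0$, both inequalities follow. ■

## 3. Facets of the TNHNDP Polytope

**Theorem 3.** *Let $G$ be complete and let $\{s,t\}$ be the only demand. For every partition $(V_0,\dots,V_4)$ and nodes $u_1,u_2,u_3$ as above, inequality (2.2) defines a facet of $P(G,3)$ different from the trivial ones.*

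**Proof.** Call a solution $F$ *tight* if $c(F)=3$. The three sets $P_k\cup\{st\}$ are tight. Let $b^Tx=\beta$ be an equation satisfied by all tight solutions. We must show that it is a multiple of $c^Tx=3$. Since $c(st)=2$, we may subtract such a multiple and assume that $b(st)=0$. It then suffices to show that $b=0$.

The sets $P_k\cup\{st\}$ give $b(P_k)=\beta$ for $k=1,2,3$. This has two consequences.

(i) *If $c(e)=0$, then $b(e)=0$.* Indeed, $P_1$ and $P_3$ have no common edge, so $e$ lies outside one of the tight solutions $P_k\cup\{st\}$. Adding $e$ leaves that solution tight.

(ii) *If $Q$ is a 3-$st$-path with $c(Q)=2$ and at most one node in $U$, then $b(Q)=0$.* Indeed, choose $k$ such that $Q$ avoids $U\setminus\{u_k\}$. Then $P_k\cup Q$ is a tight solution, so $b(Q)=\beta-b(P_k)=0$.

By (i), only edges of positive weight remain to be considered.

The only such edges on $P_1$, $P_2$ and $P_3$ are $su_2$, $u_1u_3$ and $u_2t$, respectively. Hence $b(su_2)=b(u_1u_3)=b(u_2t)=\beta$. Applying (ii) to $(s,u_2,t)$ gives $2\beta=0$, so these three values are zero.

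Next, let $sv$ be an edge of positive weight with $v\notin\{u_2,t\}$. If $c(sv)=1$, apply (ii) to $(s,v,u_2,t)$, whose edges have weights $1,0,1$. If $c(sv)=2$, apply (ii) to $(s,v,u_3,t)$, whose edges have weights $2,0,0$, or to $(s,u_3,t)$ when $v=u_3$. On each of these paths, $b$ is already known to vanish on the edges other than $sv$. Thus $b(sv)=0$. By symmetry, $b$ also vanishes on every edge at $t$.

Finally, let $vw\ne u_1u_3$ be an edge of positive weight with $v,w\notin\{s,t\}$. Its ends lie in different sets $V_i$, so we may name them so that $(s,v,w,t)$ is forward. They are not both in $U$, since $c(u_1u_2)=c(u_2u_3)=0$. By Lemma 1 this path has weight 2, and (ii) gives $b(vw)=0$.

Therefore $b=0$, and (2.2) defines a facet. This facet is not trivial, because $P(G,3)$ is full dimensional and $c$ has more than one nonzero entry. ■

**Corollary 4.** *Let $G$ be complete and let $\{s,t\}$ be the only demand. The $st$-jump inequality (1.1) defines a facet of $P(G,3)$ if and only if $|V_1|=|V_3|=1$ or at most one of $V_0,\dots,V_4$ has more than one node. When it does, the facet is not trivial.*

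**Proof.** The condition says precisely that $B=\emptyset$.

*Necessity:* If $B\neq\emptyset$, then (1.1) is the sum of (2.2) and the inequalities $x(e)\ge0$, $e\in B$. Its face therefore satisfies the independent equations $c^Tx=3$ and $x(e)=0$ for some $e\in B$, and is not a facet.

*Sufficiency:* If $B=\emptyset$, then (1.1) coincides with (2.2), and Theorem 3 applies. ■

**Remark 5.** Under (C1), the set $B$ is empty. Under (C2) it equals $[W_0,W_3]$, and under (C3) it equals $[W_1,W_4]$. So Theorem 16 of [1] holds under (C1) without restriction, under (C2) exactly when $\min(|V_0|,|V_3|)=1$, and under (C3) exactly when $\min(|V_1|,|V_4|)=1$.

For an explicit counterexample to the printed statement, take $G=K_7$ with $V_0=\{s,y\}$, $V_3=\{u_3,z\}$ and the other sets singletons, so that (C2) holds. The only 3-$st$-paths through $yz$ are $(s,y,z,t)$ and $(s,z,y,t)$, of $a$-weights 3 and 6. A solution containing $yz$ thus has $a$-weight at least $3+1$ if one of its two paths uses $yz$, and at least $3+2$ otherwise. Hence $x(yz)=0$ on the face of (1.1).

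The proof in [1] asserts that the edges of coefficient 0, together with $u_1u_3$ and any edge of coefficient 2, form a solution. When that edge is $yz$, the node $t$ has degree one.

**Remark 6.** With several demands, (1.1) remains valid but need not define a facet, even if (C1)–(C3) all hold. Take $G=K_5$ and add a demand with $u_1$ as a terminal. The polytope is still full dimensional. A solution avoiding $su_1$ contains two of $su_2,su_3,st$, of total weight at least 3. It also contains two of $u_1u_2,u_1u_3,u_1t$, of total weight at least 1. So the face of (1.1) satisfies the additional equation $x(su_1)=1$.

## 4. Conclusion

For a complete graph, a single demand and $L=3$, we have determined which $st$-jump inequalities define facets, using only the weights of single paths and one exchange with the edge $st$. Those that do not define facets are dominated by the reduced inequalities (2.2), which always do. The reduced inequalities remain valid when further demands are added, so they can replace (1.1) in a cutting plane algorithm. We have not determined when they define facets in that setting.
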